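# A SHARP THRESHOLD FOR THE CONTINUITY OF MULTIPLIERS IN THE STATE-CONSTRAINED CONTROL OF THE CUBIC HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Jaisson studied the optimal control of $y_t-\Delta y+\gamma y^3=u$ in dimension $n\in\{2,3\}$, with $u$ supported in a subdomain $\omega$, under the constraint $\frac12\int_\Omega y(x,t)^2dx\le C$. They showed that the multiplier is continuous if the state does not vanish identically on $\omega$ at any contact time. For smooth bounded domains $\omega\Subset\Omega$, we find exactly when this hypothesis can be dropped. Multipliers are continuous for all strictly feasible initial states and all targets if and only if either $\gamma\ge0$, or $n=2$ and $4|\gamma|C$ does not exceed the mass of the Townes soliton. In that range, multipliers and controls are Lipschitz in time for regular data.

Outside that range we construct $C^\infty$ data whose unique solution satisfies Robinson's condition and quadratic growth, but whose multiplier jumps inside a boundary arc. At this solution the best stability exponent for $L^2$ perturbations of the state equation is $3/5$, and the value function has no second-order expansion. We also construct nondegenerate problems, with data converging in $C^\infty$, whose optimal controls have no common Hölder bound of exponent above $1/2$.

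**Keywords:** Optimal control, parabolic equations, state constraints, regularity of multipliers, Gagliardo–Nirenberg inequality, sensitivity.

**AMS Classification** 49K20, 49N60, 49K40, 35K58.

## 1. Introduction

For ordinary differential equations, Hager [7] proved that independent first-order state constraints have Lipschitz multipliers under a coercivity assumption. Bonnans and Jaisson [3] brought this type of analysis to the cubic heat equation with a bound on the $L^2$ norm of the state at each time. They obtained the continuity of the control and multiplier, second-order conditions, and a second-order expansion of the value function. Aronna, Bonnans and Kröner [2] adapted the method to control-affine problems, using a local controllability hypothesis. Leykekhman, Vexler and Wagner [10] discuss the continuity of controls and the absence of Dirac masses for the Stokes system with a linear constraint.

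The hypothesis underlying [3] is *nondegeneracy*: at a contact time, the state does not vanish identically on the control region. Theorem 3.4 of [3] states that this is equivalent to Robinson's qualification condition. (We use the numbering of the report version.) Our examples show that Robinson's condition is strictly weaker. The discrepancy comes from formula (3.19) there, in which the derivative of the constraint is integrated over $\omega$ instead of $\Omega$. It is therefore a real question whether the conclusions of [3] survive without nondegeneracy.

In this paper we show that the answer is decided by the sharp Gagliardo–Nirenberg inequality of Weinstein [15]. The threshold is defined in section 2. In section 3 we prove that, up to and including the threshold, nondegeneracy is automatic, and continuity improves to Lipschitz continuity for regular data. In section 4 we construct a jump of the multiplier for all parameters above the threshold. In dimension three this means every $\gamma<0$ and every $C>0$. Section 5 gives the exact stability exponents of the example, and a lower bound on the modulus of continuity of controls for problems that are nondegenerate.

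The construction needs an uncontrolled solution whose $L^2$ norm has a local maximum. Related questions on the crossing of the Nehari manifold were studied by Gazzola and Weth [6] and by Dickstein, Mizoguchi, Souplet and Weissler [5]. Here we must also prescribe the height of the maximum and make the state vanish exactly on $\omega$.

## 2. Framework

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be open, bounded and connected. Let $\omega\ne\emptyset$ be open with $\bar\omega\subset\Omega$. Both sets are of class $C^\infty$. Put $D:=\Omega\setminus\bar\omega$, and let $\chi$ be the indicator function of $\omega$. Fix $\gamma\in\mathbb R$ and $C,N,T>0$, and set $Q:=\Omega\times(0,T)$.

We write $|\cdot|_s$ for $L^s$ norms in space and $\|\cdot\|_s$ for those over $Q$, omitting $s=2$. The scalar product in space is $(\cdot,\cdot)$. Set
$$X:=H^2(\Omega)\cap H^1_0(\Omega),\qquad \mathcal Y:=L^2(0,T;X)\cap H^1(0,T;L^2(\Omega)).$$
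The space $X$ is an algebra. The space $\mathcal Y$ embeds continuously in $C([0,T];H^1_0)$, and compactly in $C([0,T];L^2)$ and $L^4(Q)$.

Controls are elements of $L^2(\omega\times(0,T))$, extended by zero. A *trajectory* is a pair $(u,y)$, with $y\in\mathcal Y$, such that
$$y_t-\Delta y+\gamma y^3=u\ \text{ in }Q,\qquad y(0)=y_0. \tag{2.1}$$
With $g(\varphi):=\frac12|\varphi|^2-C$ and $g_y(t):=g(y(t))$, the problem is
$$\operatorname{Min}\ J(u,y):=\tfrac12\|y-y_d\|^2+\tfrac N2\|u\|^2\quad\text{subject to (2.1) and } g_y\le0\text{ on }[0,T]. \tag{P}$$
The *data* are $y_d\in L^2(Q)$ and $y_0\in H^1_0(\Omega)$, always with $g(y_0)<0$.

The heat equation with a potential in $L^\infty(0,T;L^3)$ is well posed in $\mathcal Y$ [3, Lemma 2.1]. Near a trajectory, the state is therefore a smooth function of the right-hand side in $L^2(Q)$, with a radius and bounds depending only on $\|y\|_{\mathcal Y}$. Its derivative in the direction $v$ is the solution $z_v$ of
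$$z_t-\Delta z+3\gamma y^2z=v,\qquad z(0)=0.$$
Every $z\in\mathcal Y$ that is supported in $\omega$ and vanishes at $t=0$ is of the form $z_v$ for a control $v$.

The *contact set* of a feasible trajectory is $I:=\{g_y=0\}$. A time $t\in I$ is *degenerate* if $\chi y(t)=0$. The trajectory is *qualified* (Robinson's condition) if some control $v$ satisfies $(y,z_v)<0$ on $I$.

A *multiplier* is a nondecreasing function $\mu$, identified with the measure $d\mu$, such that $d\mu$ is carried by $I$ and
$$-p_t-\Delta p+3\gamma y^2p=y-y_d+y\,d\mu,\qquad p(T+)=0,\qquad Nu+\chi p=0. \tag{2.2}$$
The costate $p$ has zero boundary values and is defined by transposition. *Strict complementarity* holds on a boundary arc if the arc lies in the support of $d\mu$.

We shall use the functionals
$$F(\varphi):=-|\nabla\varphi|^2-\gamma|\varphi|_4^4,\qquad E(\varphi):=\tfrac12|\nabla\varphi|^2+\tfrac\gamma4|\varphi|_4^4,$$
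$$G(\varphi):=2(\Delta\varphi-2\gamma\varphi^3,\Delta\varphi-\gamma\varphi^3).$$
Along a trajectory,
$$\dot g_y=F(y)+(u,y),\qquad \tfrac d{dt}F(y)=2(\Delta y-2\gamma y^3,y_t),\qquad \tfrac d{dt}E(y)=(u-y_t,y_t). \tag{2.3}$$
In particular $\frac d{dt}F(y)=G(y)$ when $u=0$.

Let $c_n$ be the best constant in
$$|\varphi|_4^4\le c_n|\varphi|^{4-n}|\nabla\varphi|^n,\qquad\varphi\in H^1(\mathbb R^n). \tag{2.4}$$
By [15, 9], equality holds exactly for the multiples of translates and dilates of the positive radial $H^1$ solution $U$ of $\Delta U-U+U^3=0$. This function and its derivatives decay exponentially. For $n=2$ it is the Townes soliton, with $|U|^2\approx11.70$, and $c_2=2/|U|^2$.

DEFINITION 2.1. *The parameters are* subcritical *if $\gamma\ge0$, or if $n=2$ and $4|\gamma|C\le|U|^2$. Otherwise they are* supercritical.

No nonzero element of $H^1_0(\Omega)$ gives equality in (2.4). Hence, in the subcritical case,
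$$F(\varphi)<0\quad\text{for all }\varphi\in H^1_0(\Omega)\setminus\{0\}\text{ with }g(\varphi)\le0. \tag{2.5}$$

## 3. First-order analysis in the subcritical case

THEOREM 3.1. *Let the parameters be subcritical.*

(i) *No feasible trajectory has a degenerate contact time. Every local solution has a multiplier, and every multiplier is absolutely continuous on $[0,T]$.*

(ii) *Suppose that a local solution satisfies*
$$\|y_0\|_X+\|y_d\|_{H^1(0,T;L^2)}+\|u\|+|g(y_0)|^{-1}\le K.$$
*Then $\mu$ and $u:[0,T]\to L^2(\omega)$ are Lipschitz, with a constant that depends on the data and on the solution only through $K$.*

We need a lemma of Lewy–Stampacchia type, valid for all parameters. Given a feasible trajectory with a multiplier, set
$$q:=-\Delta p+3\gamma y^2p-y+y_d,\qquad h:=2(\Delta y-2\gamma y^3,y_t)+(u,y_t)-N^{-1}(q,\chi y).$$

LEMMA 3.2. (i) *We have $p\in L^2(0,T;X)\cap L^\infty(0,T;H_0^1)$ and $h\in L^1(0,T)$. On $(0,T)$ the function $\dot g_y$ is continuous, and*
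$$dp=q\,dt-y\,d\mu,\qquad d\dot g_y=h\,dt+N^{-1}|\chi y|^2d\mu,\qquad |\chi y|^2d\mu=-Nh\,\mathbf 1_I\,dt. \tag{3.1}$$

(ii) *If $y_0\in X$ and $y_d\in H^1(0,T;L^2)$, then $y_t,\Delta y,q\in L^\infty(0,T;L^2)$, $h\in L^\infty(0,T)$ and $u\in H^1(0,T;L^2)$. The bounds depend only on these norms of the data, on $\|y\|_{\mathcal Y}$ and on the mass of $d\mu$.*

*Proof.* (i) The contribution of $y\,d\mu$ to $p$ is the integral, with respect to $d\mu(s)$, of the backward solutions on $(0,s)$ with final value $y(s)\in H^1_0$. Minkowski's inequality gives the regularity of $p$, together with
$$\|q\|_{L^2(t,T;L^2)}\le c\,\big(1+d\mu([t,T])\big). \tag{3.2}$$
The first identity in (3.1) is the costate equation. The second follows from (2.3) and $Nu=-\chi p$.

Thus $\dot g_y$ has bounded variation, and it can only jump upwards, at times in $I$. Those times are maxima of $g_y$. So $\dot g_y$ is continuous and vanishes on $I\cap(0,T)$. By the coarea formula, the derivative of a continuous function of bounded variation does not charge a level set. Restricting the second identity to $I$ therefore gives the third.

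(ii) By (3.1), $u$ has bounded variation with values in $L^2$. Duhamel's formula gives $|y(\delta)-y_0|\le c\delta$. The energy estimate for the linear equation satisfied by $y(\cdot+\delta)-y$ then gives
$$|y(t+\delta)-y(t)|\le c\delta+c\int_0^{T-\delta}|u(s+\delta)-u(s)|\,ds\le c\delta .$$
Hence $y_t$ and $\Delta y$ are bounded in $L^2(\Omega)$, and multiplication by $y^2$ is bounded on $X$.

In Duhamel's formula for $p$, the contribution of $y_d$ is bounded in $X$ after an integration by parts in time. Gronwall's lemma yields $p\in L^\infty(0,T;X)$, which bounds $q$ and $h$.

Finally, on the set $\{\chi y\neq0\}$ we have $d\mu=\nu\,dt$ with $\nu|\chi y|^2\le N|h|$. Consequently
$$Nu_t=\nu\chi y-\chi q,\qquad\int\nu^2|\chi y|^2dt\le N\sup|h|\int d\mu . \tag{3.3}$$
□

*Proof of theorem 3.1.* (i) Let $\tau\in I$ be degenerate. Then $\tau>0$. On $(\tau-\delta,\tau)$ we have $|\chi y(t)|\le|y(t)-y(\tau)|=o(\delta^{1/2})$, while $\int_{\tau-\delta}^\tau|u|\,dt=o(\delta^{1/2})$. By (2.3),
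$$0\le g_y(\tau)-g_y(\tau-\delta)=\delta F(y(\tau))+o(\delta),$$
which contradicts (2.5).

A local solution has a nonzero Fritz John multiplier [3, Theorem 3.1]. If the coefficient of the cost were zero, we would have $\chi p=0$. The costate equation restricted to $\omega$ would give $\chi y\,d\mu=0$, hence $d\mu=0$. So a multiplier exists.

If $T\in I$, then
$$\dot g_y(T-)=F(y(T))-N^{-1}|\chi y(T)|^2\,d\mu(\{T\})<0,$$
which contradicts feasibility. Thus $I\subset(0,T)$, and (3.1) shows that $\mu$ is absolutely continuous.

(ii) On feasible states $4E\ge|\nabla\cdot|^2$, by (2.5). So (2.3) and (2.1) bound $\|y\|_{\mathcal Y}$ in terms of $K$.

Next, $|\chi y|\ge c(K)>0$ on $I$. Otherwise a weak limit of such trajectories would be feasible, with $g(y_0)<0$, and would have a degenerate contact time.

Put $m(t):=d\mu([t,T])$. By (3.1) and (3.2),
$$m(t)-m(t+\delta)\le c+c\,\delta^{1/2}(1+m(t)).$$
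Fix $\delta$ with $c\delta^{1/2}\le\frac12$. Finitely many steps backwards from $T$ bound $m(0)$. Lemma 3.2(ii), (3.1) and (3.3) now bound $\dot\mu$ and $|u_t|$. □

## 4. Jumps of the multiplier in the supercritical case

THEOREM 4.1. *Let the parameters be supercritical. There are two sets of data in $C^\infty(\bar\Omega)\times C^\infty(\bar Q)$, called A and B, with the following properties. In each case (P) has a qualified solution $(\bar u,\bar y)$ of class $C^\infty$, and*
$$J(u,y)\ge J(\bar u,\bar y)+\tfrac N4\|u-\bar u\|^2\quad\text{for every feasible }(u,y). \tag{4.1}$$
*This solution has exactly one degenerate contact time $\tau$ and exactly one multiplier. For some $\varepsilon>0$:*

(A) *The contact set is an arc $I=[\tau-\tau_0,\tau+\tau_0]\subset(0,T)$, and $d\mu=\varepsilon(\delta_\tau+\nu_0\,dt)$, with $\nu_0$ smooth and positive in the interior of $I$.*

(B) *The contact set is $\{\tau\}\subset(0,T)$, and $d\mu=\varepsilon\delta_\tau$. Both $\ddot g_{\bar y}$ and $\frac d{dt}F(\bar y)$ are negative at $\tau$.*

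Theorems 3.1 and 4.1 together give the equivalence stated in the abstract.

Multiplying states, controls and targets by $|\gamma|^{1/2}$, we assume from now on that $\gamma=-1$. Set $M:=2C$. When $n=2$, the hypothesis reads $M>M_*:=|U|^2/2$.

### 4.1. An uncontrolled solution with a maximum of prescribed height

Put
$$P(\varphi):=c_n|\varphi|^{4-n}|\nabla\varphi|^{n-2},\qquad \Theta(\varphi):=\begin{cases}P(\varphi)&\text{if }n=2,\\ 4c_3^2|\varphi|^2E(\varphi)&\text{if }n=3.\end{cases}$$
The product of mass and energy is borrowed from the theory of the Schrödinger equation [8]. Both quantities are invariant under $\varphi\mapsto\rho^{-1}\varphi(\cdot/\rho)$. By (2.4),
$$F\le-(1-P)|\nabla\varphi|^2,\qquad4E\ge(2-P)|\nabla\varphi|^2. \tag{4.2}$$
In particular $\Theta\ge P^2(2-P)$ if $n=3$. In both dimensions, $P\le1$ implies $P^2\le\Theta$.

LEMMA 4.2. *There are $\beta\in C_c^\infty(\mathbb R^n)$, with $|\beta|^2<M$ if $n=2$, and $t_1>0$ such that the solution of $B_t=\Delta B+B^3$, $B(0)=\beta$, exists on $\mathbb R^n\times[0,t_1]$ and satisfies*
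$$F(\beta)=0,\quad G(\beta)<0,\quad F(B(t))<0\ \text{ on }(0,t_1],\quad P(B(t_1))<1,\quad\Theta(B(t_1))<1 .$$

*Proof.* Among initial values with $F=0$, these properties are open in $H^2(\mathbb R^n)$. After a small perturbation, the equality $F=0$ is restored by multiplying by a number close to 1. So we need not require compact support.

a) Let $n=3$. Take for $\beta$ a multiple of $U$ with $P(\beta)=1$. Then $F(\beta)=0$ and $\Theta(\beta)=1$. The functional $F+(1-P)|\nabla\cdot|^2$ is maximal at $\beta$, so its derivative along $B$ vanishes at $t=0$. Since $\frac d{dt}|B|^2=0$ at that time, we get $G(\beta)=\frac12\frac d{dt}|\nabla B|^2$. Using $|\nabla B|^2=4E+F$, we obtain
$$G(\beta)=4\tfrac d{dt}E(B)\big|_{t=0}=-4|\Delta\beta+\beta^3|^2<0 .$$
For small $t_1$ it follows that $F(B)<0$ on $(0,t_1]$ and $\Theta(B(t_1))<1$. As $s^2(2-s)$ is increasing near $s=1$, we also have $P(B(t_1))<1$.

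b) Let $n=2$. Put $\varphi:=U/\sqrt2$, so that $\Delta\varphi+2\varphi^3=\varphi$, $|\varphi|^2=M_*$ and $F(\varphi)=0$. Let $B^0$ be the solution starting from $\varphi$, and $v:=B^0_t(0)=\varphi-\varphi^3$. Then $(\varphi,v)=F(\varphi)=0$ and $G(\varphi)=2(\varphi,v)=0$. The latter equality means that $(\varphi,B^0_{tt}(0))=-|v|^2$. Differentiating (2.3), we find
$$\tfrac{d^2}{dt^2}F(B^0)\big|_{t=0}=-2(Lv,v),\qquad L:=-\Delta+1-6\varphi^2 .$$
By (4.2), $\varphi$ maximizes $F$ on the sphere $|\cdot|^2=M_*$. Hence $L\ge0$ on $\varphi^\perp$, as in [16]. If $(Lv,v)$ were zero, $Lv$ would therefore be a multiple of $\varphi$. But a direct computation gives, pointwise,
$$Lv/\varphi=6\,\nabla\varphi\cdot\nabla\varphi-2\varphi^2 ,$$
which is negative at the origin and tends to zero at infinity. So $(Lv,v)>0$.

Fix $t_1$ so small that $\frac{d^2}{dt^2}F(B^0)<0$ on $[0,t_1]$. Then $|B^0(t_1)|^2<M_*$. Both properties persist for initial values close to $\varphi$ in $H^4$.

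Take $\beta:=aB^0(s)$, with $s>0$ small and $a>0$ such that $F(\beta)=0$. Since $F(B^0(s))=O(s^2)$, we have $a=1+O(s^2)$. Therefore $G(\beta)=-2s(Lv,v)+O(s^2)<0$, and $F(B)<0$ on $(0,t_1]$ by concavity. Finally $|\beta|^2\to M_*<M$ as $s\to0$. □

PROPOSITION 4.3. *There is $\varphi\in C_c^\infty(D)$ with $|\varphi|^2=M$, $F(\varphi)=0$ and $G(\varphi)<0$, such that the uncontrolled solution in $\Omega$ starting from $\varphi$ exists on $[0,T]$ and satisfies $|y(t)|^2<M$ for $0<t\le T$.*

*Proof.* We may assume $0\in D$. We add a concentrated copy of $\beta$ to an oscillating background that carries the remaining mass. Put $M':=M-|\beta|^2$ if $n=2$, and $M':=M$ if $n=3$.

a) *The background.* Fix $\psi\in C_c^\infty(D\setminus\{0\})$, $\psi\ne0$. Let $r_k$ be the uncontrolled solution starting from the multiple of $\psi\cos(kx_1)$ with squared norm $M'$. These initial values are bounded in $L^\infty$ and tend weakly to zero. So $e^{t\Delta}r_k(0)$ is bounded and tends to zero in $L^1(0,T;L^\infty)$.

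By Gronwall's lemma, $r_k$ exists on $[0,T]$ for large $k$, and $r_k-e^{t\Delta}r_k(0)\to0$ uniformly. Thus $r_k(t)$ is bounded in $L^\infty$ and tends weakly to zero, uniformly in $t$. By Rellich's theorem we can fix $k$ such that $F(r_k(t))\le-1$ whenever $|r_k(t)|^2\ge M'/2$.

By continuous dependence, for $a$ near 1 the solution $r$ starting from $ar_k(0)$ satisfies
$$|r(t)|^2\le|r(0)|^2-c_0t\quad\text{on }[0,T], \tag{4.3}$$
with $c_0>0$ independent of $a$. It is uniformly bounded in $C^2(\bar Q)$, because its initial value is smooth and vanishes near $\partial\Omega$.

b) *The initial layer.* For small $\rho>0$ set $\varphi:=ar_k(0)+a'\rho^{-1}\beta(\cdot/\rho)$. The two terms have disjoint supports. The conditions $|\varphi|^2=M$ and $F(\varphi)=0$ read
$$a^2M'+a'^2\rho^{n-2}|\beta|^2=M,\qquad \rho^{4-n}F(ar_k(0))+F(a'\beta)=0 .$$
The implicit function theorem solves them with $a,a'\to1$ as $\rho\to0$. Write $y=r+b$, so that
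$$b_t-\Delta b-b^3=d:=3r^2b+3rb^2 .$$

Denote the rescaling $\rho\,b(\rho x,\rho^2t)$ by $\tilde b$, and likewise for $r$ and $y$. Then $\tilde r=O(\rho)$ in $W^{2,\infty}$. Let $\vartheta\in C_c^\infty(\Omega)$ equal 1 near 0. The function $\vartheta(\rho\,\cdot)B$ solves the equation of $\tilde b$ up to an error that tends to zero in $C([0,t_1];H^2\cap H^1_0(\Omega/\rho))$. The Sobolev and elliptic constants of $\Omega/\rho$ are uniform for $\rho\le1$. Gronwall's lemma therefore gives $\tilde b-\vartheta(\rho\,\cdot)B\to0$ in that space.

Moreover $\nabla\tilde r,\Delta\tilde r\to0$ in $L^2$, and $\tilde r\to0$ in $L^4\cap L^6$. Hence $F(\tilde y)\to F(B)$ and $G(\tilde y)\to G(B)$ uniformly on $[0,t_1]$.

Put $t_\rho:=\rho^2t_1$. Since $F(\varphi)=0$, lemma 4.2 gives, for small $\rho$, that $G(\varphi)<0$ and $F(y)<0$ on $(0,t_\rho]$. So $|y|^2<M$ on that interval. For some $\delta>0$ independent of $\rho$, we also have
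$$|b(t_\rho)|^2\le(1-2\delta)|b(0)|^2,\qquad\Theta(b(t_\rho))\le1-2\delta,\qquad P(b(t_\rho))<1 .$$
Note that $|b(0)|^2=a'^2\rho^{n-2}|\beta|^2$.

c) *Intermediate times.* Suppose that $P(b)\le1$ and $\Theta(b)\le1-\delta$. Then in fact $P(b)\le1-\delta/2$. By (4.2) and Poincaré's inequality, $|d|^2\le c|\nabla b|^2\le 4cE(b)$. It follows that
$$\tfrac d{dt}E(b)\le cE(b),\qquad\tfrac d{dt}|b|^2\le-\tfrac\delta2|\nabla b|^2+c|b|^2 .$$
By continuation, there is $t_2\in(0,T]$, independent of $\rho$, such that $b$ exists up to $t_2$ and
$$|b(t)|^2\le(1-\delta)|b(0)|^2\ \text{ on }[t_\rho,t_2],\qquad\int_0^{t_2}|\nabla b|^2dt\le c\rho^{n-2}. \tag{4.4}$$

Kato's inequality gives $\frac d{dt}|b|_1\le c(|b|_1+|b|_3^3)$, and $|b(0)|_1=O(\rho^{n-1})$. If $n=2$, the inequality $|b|_3^3\le c|b|_1|\nabla b|^2$ yields $|b|_1=O(\rho)$ on $[0,t_2]$. If $n=3$, the inequality $|b|_3^3\le c|b|^{3/2}|\nabla b|^{3/2}$ yields $|b|_1=O(\rho^{3/2})$. In both cases $(r,b)=o(\rho^{n-2})$. Thus, on $[t_\rho,t_2]$,
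$$|y|^2\le|r(0)|^2+(1-\delta)|b(0)|^2+o(\rho^{n-2})<M .$$

d) *Remaining times.* By (4.4), $|\nabla b(t_3)|$ is bounded for some $t_3\in[t_2/2,t_2]$. Interpolation with the $L^1$ bound gives $b(t_3)\to0$ in $L^4$. The equation is locally well posed in $L^4(\Omega)$, with locally Lipschitz dependence on the initial value, because $4>n$ [4]. So $y$ exists up to $T$, and $b\to0$ in $C([t_3,T];L^4)$. By (4.3), $|y|^2\le M-c_0t_2/2+o(1)$ on $[t_3,T]$. □

### 4.2. Vanishing on the control region

We next prescribe the state on $\omega$ at one time, using controls that are smooth across $\partial\omega$. It is essential to lose fewer than two derivatives.

LEMMA 4.4. *There is a linear operator $R:H^{15/4}(\omega)\to C([-1,0];X)$ such that $z=R\xi$ satisfies $z_t=\Delta z$ in $D\times(-1,0)$ and $z(0)=\xi$ in $\omega$. For $s\ge2$ and $j\in\mathbb N$,*
$$\sup_t\|\partial_t^jz(t)\|_{H^s(\Omega)}\le c_{s,j}\|\xi\|_{H^{s+2j+7/4}(\omega)} .$$

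*Proof.* Let $\mathcal A$ be the Dirichlet operator $-\Delta$ in $\Omega$. Let $(e_i)$ be an orthonormal basis with $(1+\mathcal A)e_i=\lambda_i^2e_i$, $\lambda_i\ge1$. Fix extension operators $\mathcal E_D$ and $\mathcal E_\omega$, from $D$ and $\omega$ to $\Omega$, bounded on every $H^s$, $s\ge0$. We take the values of $\mathcal E_\omega$ to be supported in a fixed compact subset of $\Omega$.

Put $\xi_i:=(\mathcal E_\omega\xi,e_i)$. Weyl's law gives $\sum\lambda_i^{-13/4}<\infty$, hence
$$\sum_i\lambda_i^s|\xi_i|\le c_s\|\xi\|_{H^{s+13/8}(\omega)}. \tag{4.5}$$
Call $z\in C^\infty(\bar\Omega\times[-1,0])$ *admissible* if it vanishes on $\partial\Omega$ and $z_t=\Delta z$ in $D$. Set
$$[z]_{k,\lambda}:=\max_{m+2j\le k}\lambda^{-m-2j}\sup_t\|\partial_t^jz(t)\|_{H^m(\Omega)} .$$

a) *For every $k\ge1$, every $i$ and every $\eta>0$, there is an admissible $z$ with $[z]_{k,\lambda_i}\le c_k$ and $\|z(0)-e_i\|_{H^k(\omega)}\le\eta$.*

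Write $\lambda=\lambda_i$ and $\Pi(x):=\prod_{j=1}^k(x+j\lambda^2)$. Let $Z$ minimize the quadratic form of $\Pi(\mathcal A)$ among the elements of $\operatorname{dom}\mathcal A^{k/2}$ that equal $e_i$ on $\omega$. Comparison with $e_i$ gives $\|Z\|_{H^m(\Omega)}\le c\lambda^m$ for $m\le k$.

In $D$, the function $W:=Z-e_i$ is the variational solution of $\Pi(-\Delta)W=-\Pi(-\Delta)e_i$. Its boundary conditions are $\partial_\nu^jW=0$ on $\partial\omega$ and $\Delta^jW=0$ on $\partial\Omega$, for $0\le j<k$. This is a regular elliptic problem [12, Chapter 2]. So $W$ is smooth on $\bar D$ and, for $s\ge2k$,
$$\|W\|_{H^s(D)}\le c\big(\|\Delta^kW\|_{H^{s-2k}(D)}+|W|\big)\le c\Big(\lambda^s+\sum_{j=1}^k\lambda^{2j}\|W\|_{H^{s-2j}(D)}\Big).$$
Interpolation with $|W|\le c$ gives $\|Z\|_{H^s(D)}\le c\lambda^s$ for every $s\geq 0$.

Define, in $D$,
$$Z_j:=\prod_{l\ne j}\frac{l\lambda^2-\Delta}{(l-j)\lambda^2}\,Z,\qquad1\le j\le k .$$
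Then $\Delta Z_j=j\lambda^2Z_j$, $Z_j=0$ on $\partial\Omega$, and $\|Z_j\|_{H^s(D)}\le c\lambda^s$. Lagrange's interpolation formula gives $\sum Z_j=Z$. So $Z-\sum\mathcal E_DZ_j$ vanishes in $D$ and belongs to $H^k_0(\omega)$. Approximate it in that space, within $\min(\eta,1)$, by $Z_0\in C_c^\infty(\omega)$. The function $z:=Z_0+\sum_je^{j\lambda^2t}\mathcal E_DZ_j$ has the required properties.

b) *For $\xi\in C^\infty(\bar\omega)$ and $k\ge1$, there is an admissible $z$ with $z(0)=\xi$ on $\omega$ and $[z]_{k,1}\le c_k'\|\xi\|_{H^{k+2}(\omega)}$.*

Apply a), at order $k+3$, to the terms of a long partial sum of $\sum\xi_ie_i$. By (4.5), this gives the stated bound, with an error at $t=0$ as small as we wish in $H^{k+3}(\omega)$. Repeat the operation on the error with $k+1$ in place of $k$, and so on. Choose the successive errors tending to zero so fast that the $m$th correction has $[\cdot]_{k+m,1}\le2^{-m}\|\xi\|_{H^{k+2}(\omega)}$. The series converges in $C^\infty$.

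c) Use a) at order $k+2$, and remove the error by b). This shows that a) holds with $\eta=0$ and some constant $c_k''$. Choose $k_i\to\infty$ so slowly that $c''_{k_i}\le c\lambda_i^{1/8}$. Let $z_i$ be the function obtained for $e_i$ at order $k_i$.

For each $k$, only finitely many $i$ have $k_i<k$. Hence $\sup_i\lambda_i^{-1/8}[z_i]_{k,\lambda_i}<\infty$. By interpolation and (4.5), $R\xi:=\sum\xi_iz_i$ satisfies the conclusion. □

PROPOSITION 4.5. *For all small $\tau>0$ there is a trajectory $(u^\tau,y^\tau)\in C^\infty(\bar Q)^2$ such that:*

(i) *$y^\tau(\tau)=0$ on $\omega$, $g_{y^\tau}(\tau)=0$, and $g_{y^\tau}<0$ on $[0,T]\setminus\{\tau\}$;*

(ii) *$\ddot g_{y^\tau}$ and $\frac d{dt}F(y^\tau)$ are negative at $\tau$;*

(iii) *$u^\tau(T)=0$ and, as $\tau\to0$, $u^\tau\to0$ in $C^\infty(\bar Q)$ while $y^\tau$ stays bounded in $\mathcal Y$.*

*Proof.* We place the contact at time 0, and shift time at the end. Let $\varphi$ be given by proposition 4.3. The gradients of $g$ and $F$ at $\varphi$ are $\varphi$ and $2(\Delta\varphi+2\varphi^3)$. They are independent, since otherwise $G(\varphi)$ would be a multiple of $F(\varphi)=0$. In their span there is therefore a smooth family $\varphi_a\in C_c^\infty(D)$, indexed by a small closed disc of $\mathbb R^2$, with $\varphi_0=\varphi$ and $(g,F)(\varphi_a)=a$.

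a) *A fixed point.* On $[-2\tau,0]$ consider the system
$$y=w-R\big(w(0)|_\omega\big),\qquad w(t)=e^{(t+2\tau)\Delta}\varphi_a+\int_{-2\tau}^te^{(t-s)\Delta}y(s)^3ds .$$
The norm of $e^{t\Delta}:X\to H^{2+15/8}$ is $O(t^{-15/16})$, the operator $R$ loses $7/4<15/8$ derivatives, and $\varphi_a|_\omega=0$. So, for small $\tau$, the system defines a contraction on the unit ball of $C([-2\tau,0];X)$ centered at $\varphi_a$. Its fixed point is continuous in $a$ and satisfies $y-\varphi_a=O(\tau^{1/16})$.

Brouwer's theorem, applied to $a\mapsto a-(g,F)(y(0))$, gives $a=O(\tau^{1/16})$ such that $g(y(0))=F(y(0))=0$. By construction, $y(0)=0$ on $\omega$.

b) *Regularity.* For $\Omega'\Subset\Omega''\Subset\Omega$ and $0<t\le1$, we have the interior estimate
$$\|e^{t\Delta}f\|_{H^{s+15/8}(\Omega')}\le ct^{-15/16}\big(\|f\|_{H^s(\Omega'')}+|f|\big).$$
Suppose that $y(t)$ is bounded in $H^s_{loc}(\Omega)$, uniformly in $t$ and $\tau$, for some $s\ge2$. Then $w-\varphi_a=O(\tau^{1/16})$ in $H^{s+15/8}_{loc}$. By lemma 4.4, $y(t)$ is bounded in $H^{s+1/8}_{loc}$. By induction, $\xi:=w(0)|_\omega\to0$ in $C^\infty(\bar\omega)$.

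Thus $y$ solves the state equation with $u:=-(\partial_t-\Delta)R\xi$. This function vanishes in $D$ and tends to zero in $C^\infty(\bar\Omega\times[-1,0])$. Extend it to $t>0$ by Seeley's reflection in time [14], with a cutoff so that $u=0$ for $t\ge T/2$. Both properties are preserved.

The state then extends up to time $T$, and converges in $C([0,T];X)$ to the solution of proposition 4.3. By parabolic regularity it is smooth on $\bar\Omega$ for $t>-2\tau$.

c) *Feasibility.* We have $g_y(0)=\dot g_y(0)=0$. By (2.3), both $\ddot g_y$ and $\frac d{dt}F(y)$ equal $G(y)+o(1)$, uniformly in time. They are therefore negative on $[-\tau,t_0]$, for some $t_0>0$ independent of $\tau$. On $[t_0,T]$ we have $g_y<0$ by proposition 4.3. It remains to take $-\tau$ as the initial time. □

### 4.3. Global optimality

A small costate certifies global optimality; this idea appears in [1] for elliptic problems. The $L^4$ estimate below is in the spirit of [11].

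Let $(\bar u,\bar y)$ be feasible, with multiplier $\mu$ and costate $p$. Let $y$ solve (2.1) with right-hand side $u+f$, where $f\in L^2(Q)$. Set $v:=u-\bar u$ and $w:=y-\bar y$. Testing (2.2) with $w$ gives
$$\begin{aligned}&J(u,y)+\int g_y\,d\mu-J(\bar u,\bar y)-\int_Qpf\\&\qquad=\tfrac N2\|v\|^2+\tfrac12\|w\|^2+\tfrac12\int|w|^2d\mu+\int_Qp\,(3\bar yw^2+w^3).\end{aligned} \tag{4.6}$$

LEMMA 4.6. *Given $K$, there are $\varepsilon_0,\rho_0>0$ with the following property. If $\|\bar y\|_{\mathcal Y}\le K$ and $\|p\|_4\le\varepsilon_0$, then (4.6) is at least $\frac N4(\|v\|^2-\|f\|^2)$ in each of the following cases:* (a) *$\|v\|+\|f\|\le\rho_0$;* (b) *$f=0$ and $(u,y)$ is feasible.*

*Proof.* The last integral in (4.6) is at most $c\|p\|_4(\|w\|_4^2+\|w\|_4^3)$ in absolute value. It suffices to bound the bracket by $c(\|v\|^2+\|f\|^2)$.

Choose $\rho_0$ so that, in case (a), the state exists and $\|w\|_{\mathcal Y}\le c(\|v\|+\|f\|)$. This settles (a).

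In case (b) we may assume $\|v\|\ge\rho_0$. By (2.3), $E(y(t))\le c(1+\|u\|^2)$ and
$$\dot g_y=\tfrac12|y|_4^4-2E(y)+(u,y).$$
Integrate in time and use $-C\le g_y\le0$. We get $\|y\|_4^4\le c(1+\|u\|^2)$, and hence $\|w\|_4^2+\|w\|_4^3\le c(1+\|v\|^2)\le c'\|v\|^2$. □

*Proof of theorem 4.1.* a) *The trajectories.* For B, take $(\bar u,\bar y):=(u^\tau,y^\tau)$ and $d\mu_0:=\delta_\tau$.

For A, fix $e\in C_c^\infty(\omega)$ with $|e|=1$, and set $\pi:=(y^\tau,e)$. The function $\pi^2-2g_{y^\tau}$ is positive except at $\tau$, where it has a zero of order exactly two. So it has a smooth square root $\varpi$, whose only zero is a simple one at $\tau$. Let $0\le\vartheta\le1$ be smooth, supported in $[-2,2]$, and equal to 1 exactly on $[-1,1]$. For small $\tau_0$ put
$$\bar y:=y^\tau+\vartheta\big((t-\tau)/\tau_0\big)\,(\varpi-\pi)\,e .$$
For $t\ne\tau$, the quantity $g_{\bar y}(t)$ is a convex function of the value of $\vartheta$, negative at 0 and zero at 1. Thus $\bar y$ is feasible, with contact set $I=[\tau-\tau_0,\tau+\tau_0]$. On $I$ we have $(\bar y,e)=\varpi$, so $\tau$ is the only degenerate time.

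The corresponding control $\bar u$ is smooth. The difference $\bar u-u^\tau$ is supported in $\operatorname{supp}e\times\{|t-\tau|\le2\tau_0\}$, and it stays bounded as $\tau_0\to0$. Hence $\bar u\to u^\tau$ in $L^4(Q)$ and $\bar y\to y^\tau$ in $\mathcal Y$. Take $d\mu_0:=\delta_\tau+\nu_0dt$, with $\nu_0\geq0$ smooth and positive exactly in the interior of $I$.

b) *The target.* Let $p_1$ solve
$$-\partial_tp_1-\Delta p_1-3\bar y^2p_1=\bar y\,d\mu_0,\qquad p_1(T)=0 .$$
The part of $p_1$ due to the density is smooth. The part due to $\delta_\tau$ is zero for $t>\tau$, and is smooth in $\Omega\times[0,\tau]$ with final value $\bar y(\tau)$. Since $\bar y(\tau)=0$ on $\omega$, the equation shows that all its derivatives vanish on $\bar\omega\times\{\tau\}$. So $p_1$ is smooth on $\bar\omega\times[0,T]$. Set
$$p_0:=-N\bar u-\varepsilon\,\mathcal E_\omega(p_1|_\omega),\qquad p:=p_0+\varepsilon p_1,\qquad y_d:=\bar y+\partial_tp_0+\Delta p_0+3\bar y^2p_0 .$$
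Then $y_d\in C^\infty(\bar Q)$, and (2.2) holds with $d\mu=\varepsilon\,d\mu_0$. We take $y_0:=\bar y(0)$.

Fix $K$ with $\|y^\tau\|_{\mathcal Y}\le K-2$ for all small $\tau$. Choose $\tau$, then $\tau_0$, then $\varepsilon$ so small that
$$\|\bar y\|_{\mathcal Y}\le K-1,\qquad\|p\|_4\le\varepsilon_0/2. \tag{4.7}$$
Lemma 4.6 gives (4.1).

c) *Qualification.* Suppose that $(\bar y(\tau),z_v(\tau))=0$ for every control $v$. Then the backward solution with final value $\bar y(\tau)$ vanishes on $\omega\times(0,\tau)$. By unique continuation for the heat equation with a bounded potential in a connected domain [13], it vanishes identically. This contradicts $|\bar y(\tau)|^2=M$.

So $(\bar y,z_v)<0$ near $\tau$ for some smooth, compactly supported $v$. In case A, subtract from $z_v$ a large multiple of $\vartheta((t-\tau)/\tau_0)\varpi e$. This lowers $(\bar y,z_v)$ on $I$ by a large multiple of $\varpi^2$. In both cases we obtain a smooth control $v^*$ with
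$$\zeta^*:=(\bar y,z_{v^*})\le-1\quad\text{in a neighborhood of }I. \tag{4.8}$$

d) *Uniqueness of the multiplier.* The difference of two multipliers annihilates every function $(\bar y,z_v)$. In case A, the choices $z_v=b(t)e$ show that it is carried by $\{\tau\}$. In case B this is automatic. By (4.8), the difference is zero. □

## 5. Sensitivity analysis

### 5.1. Perturbation of the state equation

Take the data A. They satisfy Robinson's condition and quadratic growth, and have a single boundary arc with strict complementarity.

As in [3, section 5], add $f\in L^2(Q)$ to the right-hand side of (2.1). Keep the state constraint, and localize by $\|u-\bar u\|\le\rho_0/2$. Let $V(f)$ be the value of this problem, let $u_f$ be any solution, and put
$$S(f):=V(f)-V(0)-\int_Qpf .$$
The conclusions of [3, Lemma 5.2 and Theorem 5.3] would give $\|u_{\sigma f}-\bar u\|=O(\sigma)$ and $S(\sigma f)=O(\sigma^2)$.

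THEOREM 5.1. *For the data A and small $\|f\|$, solutions exist and*
$$|S(f)|\le c\|f\|^{6/5},\qquad\|u_f-\bar u\|\le c\|f\|^{3/5}.$$
*Neither exponent can be increased. More precisely, for each $\alpha\in(6/5,3/2)$ there is $f\in L^2(Q)$ such that $S(\sigma f)$ and $\|u_{\sigma f}-\bar u\|^2$ both lie between two positive multiples of $\sigma^\alpha$ as $\sigma\downarrow0$.*

*Proof.* We treat two situations together. In the first, $\theta=\frac12$ and $f$ is any function of norm one; the constants will not depend on $f$. In the second, $\frac12<\theta<1$ and
$$f:=\operatorname{sign}(t-\tau)\,|t-\tau|^{\theta-1}\,\bar y(\tau)\in L^2(Q).$$
Put $\alpha:=3/(3-\theta)$ and $\ell:=\sigma^{1/(3-\theta)}$, so that
$$\sigma\ell^\theta=\sigma^2\ell^{2\theta-3}=\ell^3=\sigma^\alpha .$$

a) *Upper bounds.* Let $z$ be the linearized state for the source $f+av^*$, with $a$ chosen so that $\zeta:=(\bar y,z)$ vanishes at $\tau$. Since
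$$\dot\zeta=(\bar y_t+\Delta\bar y+3\bar y^3,z)+(\bar y,f+av^*),$$
we have in both situations
$$|\zeta(t)|\le c|t-\tau|^\theta,\qquad\int_{|t-\tau|>\ell}\frac{\dot\zeta^2}{(t-\tau)^2}\,dt\le c\ell^{2\theta-3}. \tag{5.1}$$

Fix open intervals with $I\subset I'\Subset I''\Subset(0,T)$, such that (4.8) and $|(\bar y,e)|\ge c|t-\tau|$ hold on $I''$. Let $\vartheta_\ell$ be a cutoff supported in $I''\cap\{|t-\tau|\ge\ell\}$, equal to 1 on $I'\cap\{|t-\tau|\ge2\ell\}$, with $|\dot\vartheta_\ell|\le c/|t-\tau|$. Then
$$z_\ell:=z-\frac{\vartheta_\ell\,\zeta}{(\bar y,e)}\,e$$
is the linearized state for a source $f+v_\ell$, where $v_\ell$ is a control. By (5.1), $\|v_\ell\|^2\le c\ell^{2\theta-3}$. The function $(\bar y,z_\ell)=(1-\vartheta_\ell)\zeta$ is bounded, and is $O(\ell^\theta)$ on $I'$.

The control $\bar u+\sigma v_\ell+\Lambda\sigma^\alpha v^*$ and the perturbation $\sigma f$ therefore give
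$$g_y=g_{\bar y}+\sigma(1-\vartheta_\ell)\zeta+\Lambda\sigma^\alpha\zeta^*+O(\sigma^\alpha+\Lambda^2\sigma^{2\alpha}).$$
For fixed large $\Lambda$ and small $\sigma$, this trajectory is feasible and $g_y=O(\sigma^\alpha)$ on $I$. By (4.6), $S(\sigma f)\le c\sigma^\alpha$.

A solution $(u,y)$ of the localized problem now exists by weak compactness. With $v=u-\bar u$, lemma 4.6 gives
$$-\varepsilon g_y(\tau)+\tfrac N4\|v\|^2-c\sigma^2\le S(\sigma f)\le c\sigma^\alpha. \tag{5.2}$$
This proves all the upper bounds.

b) *Lower bounds.* Consider the second situation. Put $w:=y-\bar y$ and $\eta:=\|v\|+\sigma$. Then $\|w\|_{\mathcal Y}\le c\eta$ and $\eta=O(\sigma^{\alpha/2})$. On $I$ we have $\dot g_{\bar y}=0$, and so
$$\dot g_y=j+(v,\bar y)+(v,w)+\sigma(f,y)+O(\eta^2),\qquad j:=(2\Delta\bar y+4\bar y^3+\bar u,\,w).$$
Here $\|j\|_{H^1(0,T)}\le c\eta$ and $|\chi\bar y(t)|\le c|t-\tau|$. Also $(\bar y(\tau),y(t))\ge C$ for $t$ near $\tau$ and small $\sigma$.

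Integrate $\dot g_y(\tau+s)-\dot g_y(\tau-s)$ over $0<s<\lambda$, and use $g_y(\tau\pm\lambda)\le0$. For small $\lambda$ we obtain
$$-g_y(\tau)\ge c_1\sigma\lambda^\theta-c\,\big(\eta\lambda^{3/2}+\eta^2\lambda^{1/2}\big),\qquad c_1>0 .$$
By (5.2), the left-hand side is at most $c_2\sigma^\alpha$. Take $\lambda=\Lambda'\ell$, where $c_1\Lambda'^{\,\theta}=2c_2$. As $\eta^2\lambda^{1/2}=o(\sigma^\alpha)$, we get $\eta\ge c\sigma^{\alpha/2}$.

Since $\alpha<2$, this gives $\|v\|^2\ge c\sigma^\alpha$. Then (5.2) gives $S(\sigma f)\ge c\sigma^\alpha$. □

### 5.2. Perturbation of the target

Above the threshold, the estimate of theorem 3.1(ii) fails even among nondegenerate problems.

THEOREM 5.2. *Take the data B and put $\kappa:=-\ddot g_{\bar y}(\tau)>0$. There is $\psi\in C_c^\infty(Q)$ such that, for small $\sigma>0$, problem (P) with target $y_d+\sigma\psi$ has a unique solution $(u_\sigma,y_\sigma)$. This solution is qualified, satisfies quadratic growth and has no degenerate contact time. Its contact set is one arc $[s_\sigma,t_\sigma]\subset(0,T)$, with strict complementarity. As $\sigma\downarrow0$,*
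$$t_\sigma-s_\sigma\to0,\qquad\mu_\sigma(t_\sigma)-\mu_\sigma(s_\sigma)\to\varepsilon,\qquad\frac{|u_\sigma(t_\sigma)-u_\sigma(s_\sigma)|^2}{t_\sigma-s_\sigma}\to\frac{\varepsilon\kappa}N .$$
*Thus the multipliers have no common modulus of continuity, and the controls are unbounded in $C^{0,\theta}([0,T];L^2(\omega))$ for every $\theta>\frac12$.*

*Proof.* a) *Convergence, for any $\psi$.* The new cost is $J_\sigma=J-\sigma\int_Q\psi y$, up to a constant. Feasible trajectories satisfy $\|y-\bar y\|\le c\|u-\bar u\|$: near $\bar u$ by local Lipschitz continuity, and elsewhere by the state constraint. By (4.1), those that do at least as well as $\bar u$ lie within $O(\sigma)$ of it. So solutions exist, and $y_\sigma-\bar y=O(\sigma)$ in $\mathcal Y$.

The contact sets $I_\sigma$ lie in shrinking neighborhoods of $\tau$. The direction $v^*$ shows that the solutions are qualified and that their multipliers are bounded. Any weak-* limit is a multiplier for $(\bar u,\bar y)$, so $d\mu_\sigma\to\varepsilon\delta_\tau$. In particular $I_\sigma\ne\emptyset$.

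By lemma 3.2, the costates are bounded in $L^\infty(0,T;H^1_0)\cap BV(0,T;L^2)$. They therefore converge to $p$ in $L^4(Q)$. By (4.7), lemma 4.6 applies at $(u_\sigma,y_\sigma)$. It gives uniqueness and quadratic growth.

By lemma 3.2(ii), $q_\sigma$ is bounded in $L^\infty(0,T;L^2)$, and $u_\sigma$ is bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;H^1(\omega))$. Hence $\partial_ty_\sigma$ solves a heat equation whose right-hand side is bounded in $L^2(Q)$. By compactness, $u_\sigma$, $\partial_ty_\sigma$ and $\Delta y_\sigma$ converge in $C([\tau/2,T];L^2)$. Since $\chi\bar y(\tau)=0$, the function $h_\sigma$ of lemma 3.2 satisfies, outside a null set of times,
$$h_\sigma(t)\to-\kappa\quad\text{as }(\sigma,t)\to(0,\tau). \tag{5.3}$$

b) *Choice of $\psi$.* Take $e\in C_c^\infty(\omega)$ with $|e|=1$ and $(\bar y_t(\tau),e)=0$. Then $(\bar y(t),e)=O((t-\tau)^2)$. Let $0\le\vartheta\le1$ be smooth, with $\vartheta(0)=0$ and $\vartheta(\tau)=1$. Define the control $v^\circ$ by $z_{v^\circ}=\vartheta e$, and set
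$$\Phi(v):=\tfrac N2\|v\|^2+\tfrac12\int_Q(1+6p\bar y)z_v^2+\tfrac\varepsilon2|z_v(\tau)|^2-\int_Q\psi z_v .$$
By lemma 4.6, the quadratic part of $\Phi$ is coercive. Since $v\mapsto z_v$ is injective, the functionals $v\mapsto\int_Q\psi z_v$ with $\psi\in C_c^\infty(Q)$ are dense in the dual of the control space. We can thus place the minimizer of $\Phi$ arbitrarily close to $v^\circ$. Choose $\psi$ so that
$$\Phi(v)\le\Phi(v^\circ)\ \Longrightarrow\ (z_v(\tau),e)\neq0. \tag{5.4}$$

c) *Nondegeneracy.* The function $\hat y:=\bar y+\sigma\vartheta e$ is the state for a control $\hat u=\bar u+\sigma v^\circ+O(\sigma^2)$. Since $g_{\bar y}\le-c(t-\tau)^2$, we have $g_{\hat y}\le\sigma^2/2=g_{\hat y}(\tau)$ for small $\sigma$. Lemma 4.6(a), applied at $(u_\sigma,y_\sigma)$, gives
$$J_\sigma(u_\sigma,y_\sigma)+\varepsilon g_{y_\sigma}(\tau)\le J_\sigma(\hat u,\hat y)+\int g_{\hat y}\,d\mu_\sigma\le J_\sigma(\hat u,\hat y)+\varepsilon g_{\hat y}(\tau)+o(\sigma^2).$$
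Expand both ends by (4.6) at $(\bar u,\bar y)$, and divide by $\sigma^2$. Every weak limit point $v$ of $(u_\sigma-\bar u)/\sigma$ then satisfies $\Phi(v)\le\Phi(v^\circ)$.

Suppose that $\tau_\sigma\in I_\sigma$ is degenerate along a sequence $\sigma\to0$, and pass to such a limit $v$. From $\dot g_{y_\sigma}(\tau_\sigma)=0$ we get $F(y_\sigma(\tau_\sigma))=0$, hence $F(\bar y(\tau_\sigma))=O(\sigma)$. The function $F(\bar y)$ has a simple zero at $\tau$, so $\tau_\sigma-\tau=O(\sigma)$. Therefore
$$0=(y_\sigma(\tau_\sigma),e)=\sigma\,(z_v(\tau),e)+o(\sigma),$$
which contradicts (5.4).

d) *The arc.* By (3.1) and (5.3), $g_{y_\sigma}$ would be strictly concave on any gap between two contact times, and hence positive there. So $I_\sigma$ is an interval $[s_\sigma,t_\sigma]$. By c) and (3.1), the multiplier has on it the density
$$\nu=N(\kappa+o(1))\,|\chi y_\sigma|^{-2}>0,\qquad\int_{I_\sigma}\nu\,dt=\varepsilon+o(1).$$
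In particular $s_\sigma<t_\sigma$, and strict complementarity holds.

Let $m:=\max_{I_\sigma}|\chi y_\sigma|$, which tends to zero. The last display gives $t_\sigma-s_\sigma=O(m^2)$. Since $\partial_ty_\sigma$ is bounded in $L^2(\Omega)$, the vector $\chi y_\sigma(t)$ stays, on the arc, within $O(m^2)$ of a fixed vector of norm $m$. Using (3.3), we conclude that
$$t_\sigma-s_\sigma=(1+o(1))\frac{\varepsilon m^2}{N\kappa},\qquad|u_\sigma(t_\sigma)-u_\sigma(s_\sigma)|=(1+o(1))\frac{\varepsilon m}N .$$
The stated limits follow. □

REMARK 5.3. *The examples exist for every $\Omega$, $\omega$, $N$ and $T$ as in section 2. However, both $y_0$ and the time-dependent target $y_d$ are constructed, and the contact time $\tau$ is small. We do not know whether the threshold is the same for a prescribed initial state, nor whether a supercritical multiplier can have a singular continuous part.*

## REFERENCES

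[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

[2] M.S. Aronna, J.F. Bonnans, and A. Kröner. State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions. arXiv:1906.00237.

[3] J.F. Bonnans and P. Jaisson. Optimal control of a parabolic equation with time-dependent state constraints. INRIA Research Report 6784, 2008; *SIAM J. Control Optim.*, 48:4550–4571, 2010.

[4] H. Brezis and T. Cazenave. A nonlinear heat equation with singular initial data. *J. Anal. Math.*, 68:277–304, 1996.

[5] F. Dickstein, N. Mizoguchi, Ph. Souplet, and F. Weissler. Transversality of stable and Nehari manifolds for a semilinear heat equation. *Calc. Var. Partial Differential Equations*, 42:547–562, 2011.

[6] F. Gazzola and T. Weth. Finite time blow-up and global solutions for semilinear parabolic equations with initial data at high energy level. *Differential Integral Equations*, 18:961–990, 2005.

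[7] W.W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17:321–338, 1979.

[8] J. Holmer and S. Roudenko. A sharp condition for scattering of the radial 3D cubic nonlinear Schrödinger equation. *Comm. Math. Phys.*, 282:435–467, 2008.

[9] M.K. Kwong. Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$. *Arch. Rational Mech. Anal.*, 105:243–266, 1989.

[10] D. Leykekhman, B. Vexler, and J. Wagner. A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time. arXiv:2407.20702.

[11] J.-L. Lions. *Contrôle des systèmes distribués singuliers*. Dunod, Paris, 1983.

[12] J.-L. Lions and E. Magenes. *Problèmes aux limites non homogènes et applications. Vol. 1*. Dunod, Paris, 1968.

[13] J.-C. Saut and B. Scheurer. Unique continuation for some evolution equations. *J. Differential Equations*, 66:118–139, 1987.

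[14] R.T. Seeley. Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.*, 15:625–626, 1964.

[15] M.I. Weinstein. Nonlinear Schrödinger equations and sharp interpolation estimates. *Comm. Math. Phys.*, 87:567–576, 1983.

[16] M.I. Weinstein. Modulational stability of ground states of nonlinear Schrödinger equations. *SIAM J. Math. Anal.*, 16:472–491, 1985.
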